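\documentclass[onecolumn,pra,12pt,tightenlines,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nfix}{n^*_{\mathrm{fix}}}
\newcommand{\npar}{n^*_{\parallel}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Query Complexity of Channel Discrimination\\Close to Blind Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nuradha and Wilde showed that repeating one input discriminates two
classical--quantum channels with the optimal number of queries, up to a factor of
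four, when the error probability $\varepsilon$ is below $p/64$, where $p\le q$ are
the priors. In this paper, we ask what happens between this threshold and blind
guessing, $\varepsilon=p$. For equal priors, we solve the problem for all
finite-dimensional quantum channels. We prove that the bias of an adaptive
strategy, however small, is at most $11$ times that of a parallel strategy with the
same number of queries. We also determine the query complexity throughout this
range, up to universal constants, by a single diamond norm: that of a mixture of
the two channels with complex weights. For unequal priors with $p\ge1/3$, the answer
depends on $r=(q-p)/(p-\varepsilon)$. For classical channels and $r\ge2$, the factor
of four is replaced in the worst case by $\Theta((r/\ln r)^{1/3})$. Furthermore,
parallel strategies are optimal up to a channel-independent constant if and only if
$r$ stays bounded. In particular, adaptivity can save an unbounded factor of queries
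even for two classical channels.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In binary channel discrimination, one queries an unknown channel $n$ times and then
guesses which of two known channels it is. An adaptive strategy may use earlier
outputs to prepare later inputs, and a parallel strategy may not. For classical and
classical--quantum channels, the two have the same error
exponents~\cite{Hay09,SHW22}. For general quantum channels they can behave very
differently at small error. Adaptive strategies can succeed with certainty when
parallel ones cannot~\cite{HHLW10}, can have a larger Chernoff
exponent~\cite{SHW22}, and can make the error decay doubly
exponentially~\cite{VN27}.

A more recent line of work counts the samples or queries needed for a given error,
with constants that do not depend on the hypotheses. This was done for
distributions in Refs.~\cite{PJL24,KPJ25}, for states in Ref.~\cite{CDL25}, and for
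channels by Nuradha and Wilde~\cite{NW25}. Building on Ref.~\cite{KPJ25}, they
proved that, for classical--quantum channels with priors $p\le q$, repeating the
best input letter is optimal up to a factor of four and rounding. Their theorem
assumes that $\varepsilon<p/64$, while the problem becomes trivial only at
$\varepsilon=p$.

The upper end of the remaining range is called the weak detection regime. Pensia,
Jog, and Loh observed that the Hellinger distance, and hence the fidelity, does not
determine the sample complexity there, even for two distributions~\cite{PJL24}.
Avital, Kontorovich, Vershynin, and Zou settled the case of two distributions with
equal priors by characterizing the total variation distance between product
measures~\cite{AKVZ26}. The approximation of the trace distance between product
states was studied in Ref.~\cite{HMNW26}. Neither setting has inputs to choose or
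entangle. For general channels, lower bounds on the number of queries follow from
Refs.~\cite{YF17,NW25,HMNW25}. Parallel strategies are also known to match adaptive
ones asymptotically in Fisher information~\cite{KGAD23}, and in the rate of
asymmetric discrimination with channel-dependent corrections~\cite{BDSW24}. These
results do not compare, up to a constant, the biases that the two kinds of strategy
reach with $n$ queries. The elementary comparison, by a hybrid argument and
repetition, loses a factor of order $\sqrt n$.

In this work, we ask whether the threshold of Ref.~\cite{NW25} is needed. Do simple
strategies remain optimal up to a constant above it, and if not, how much do they
lose?

\bigskip
\textbf{Contributions:}
First, Theorem~\ref{thm:bias} determines the optimal bias for arbitrary quantum
channels up to a universal constant. It shows that the adaptive bias is at most $11$
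times the parallel bias, for every $n$ and in every dimension. The theorem also
allows a different pair of channels in each query, so it characterizes the diamond
distance between product channels and includes product measures and product states
as special cases. The parallel strategy can alternatively be run sequentially, with
one qubit kept between queries.

Second, Theorem~\ref{thm:formula} shows that, for equal priors and every
$\gamma\in(0,63/64]$, the number of queries needed for error $(1-\gamma)/2$ is
$\Theta(\lceil 1/J_\gamma(\cN,\cM)\rceil)$, where
\begin{equation}\label{eq:J}
J_\gamma(\cN,\cM)\coloneqq
\left\|\frac{\cN+\cM}{2}+\frac{i}{\gamma}\,\frac{\cN-\cM}{2}\right\|_\diamond-1 .
\end{equation}
This quantity is computable by one semi-definite program on a single copy of the
channels.

Third, we show that a threshold is needed when the priors are unequal. Let
$p\in[1/3,1/2)$ and $r=(q-p)/(p-\varepsilon)$. Theorem~\ref{thm:cuberoot} states
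that the worst-case overhead of repeating one input, for classical channels, has the
exact order $(r/\ln r)^{1/3}$. Theorem~\ref{thm:adaptive} gives classical channels
for which two adaptive queries suffice but $\Omega(\sqrt{\ln r})$ parallel queries
are necessary. Together with Theorem~\ref{thm:formula}, this tells us exactly when
the benefit of adaptivity is bounded (Corollary~\ref{cor:iff}).

Our converse bound is in the spirit of the polynomial method~\cite{BBCMW01}: we
continue the acceptance probability to complex mixtures of the channels and apply
the Schwarz lemma. Accumulating a signal in the coherence of one qubit is a familiar
idea in metrology~\cite{ZJ21}, and small coherent memories have been used for
discrimination in Refs.~\cite{BCZ13,VN27}. What we add is that the optimizer of the
diamond norm in the converse bound itself specifies an interferometer that attains
that bound up to a constant.

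\section{Preliminaries and Notations}

All systems are finite dimensional and all alphabets are finite. We write
$z_+\coloneqq\max\{z,0\}$. The letters $c$ and $C$ denote positive universal
constants whose values may change from line to line. The constants implicit in
$O$, $\Omega$, and $\Theta$ are universal as well.

\subsection{Complex Mixtures of Channels}

The diamond norm of an arbitrary linear map $\cL_{A\to B}$ is
\begin{equation}\label{eq:diamond}
\|\cL\|_\diamond\coloneqq\max_{\|X\|_1\le1}\|(\mathrm{id}_R\otimes\cL)(X)\|_1
=\max_{\psi,\phi,U}
\bigl|\Tr[U(\mathrm{id}_R\otimes\cL)(|\psi\rangle\!\langle\phi|)]\bigr|,
\end{equation}
where $R\simeq A$, the vectors $\psi,\phi$ on $RA$ have unit norm, and $U$ is a
unitary on $RB$. The operator $X$ need not be Hermitian. Enlarging $R$ does not
change the norm, channels have norm one, and the norm is the value of a
semi-definite program~\cite[Section~3.3]{Wat18}. If $\cL$ preserves Hermiticity,
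then $X$ can be taken to be a state.

\begin{definition}[Complex Mixtures]
For channels $\cN_{A\to B}$ and $\cM_{A\to B}$, $w\in\mathbb C$, and $s\ge0$, let
\begin{gather}
\cL(w)\coloneqq\frac{1+w}{2}\,\cN+\frac{1-w}{2}\,\cM,\\
\delta(s)\coloneqq\max_{|w|\le s}\|\cL(w)\|_\diamond-1,
\qquad h(s)\coloneqq\|\cL(is)\|_\diamond-1 .
\end{gather}
\end{definition}

Thus $\cL(1)=\cN$, $\cL(-1)=\cM$, and $J_\gamma=h(1/\gamma)$. The function $\delta$
is continuous, convex, and non-decreasing, with $\delta(0)=0$.

Suppose that, for some input state, an outcome of a binary measurement has
probability $t+d$ under $\cN$ and $t-d$ under $\cM$. Measurements contract the trace
norm, and so
\begin{equation}\label{eq:binary}
\|\cL(w)\|_\diamond\ge|t+wd|+|1-t-wd| .
\end{equation}
Setting $w=is$, conjugating the second term, and using the triangle inequality gives
\begin{equation}\label{eq:bernoulli}
1+h(s)\ge\sqrt{1+4s^2d^2}.
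\end{equation}
In particular, if $\cN\ne\cM$, then $h$ and $\delta$ are positive and unbounded on
$(0,\infty)$.

\begin{lemma}[Imaginary Weights Suffice]\label{lem:axis}
For all $s\ge0$, we have $h(s)\le\delta(s)\le h(3s)$.
\end{lemma}

\begin{proof}
Only the second inequality needs an argument. For real $u$, the map $\cL(u)$
preserves Hermiticity and trace. Its norm therefore equals $1+2v$, where $-v$ is the
sum of the negative eigenvalues of the output for an optimal input state. Measuring
the projection onto the negative eigenspace gives $t+ud=-v$ with $t\ge0$.
By~\eqref{eq:binary},
\begin{equation}
\|\cL(2iu)\|_\diamond\ge2|ud|+1-t=1+t+2v\ge\|\cL(u)\|_\diamond .
\end{equation}
Taking adjoints of inputs and outputs shows that
$\|\cL(\bar w)\|_\diamond=\|\cL(w)\|_\diamond$. Hence
$\|\cL(w)\|_\diamond\le1+h(3s)$ at the four points $\pm3is$ and $\pm3s/2$. By
convexity, the same holds on their convex hull, which contains the disc of radius
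$3s/\sqrt5\ge s$ about the origin.
\end{proof}

Now let the channels be classical--quantum, with outputs $\rho_x$ and $\sigma_x$ on
input $x$. Then
\begin{equation}\label{eq:cq}
\|\cL(w)\|_\diamond
=\max_x\left\|\frac{1+w}{2}\rho_x+\frac{1-w}{2}\sigma_x\right\|_1 .
\end{equation}
Indeed, the output on $X_{RA}$ is
$\sum_x\langle x|X|x\rangle\otimes(\frac{1+w}{2}\rho_x+\frac{1-w}{2}\sigma_x)$, and
$\sum_x\|\langle x|X|x\rangle\|_1\le\|X\|_1$.

\subsection{Setup}\label{sec:setup}

An adaptive strategy prepares a state, alternates the $n$ queries with arbitrary
channels acting on the output and a memory, and ends with a measurement
$(\Lambda,I-\Lambda)$. We say that it \emph{accepts}, meaning that it guesses $\cN$,
on the outcome $\Lambda$. A parallel strategy prepares a possibly entangled state of
all $n$ inputs and a reference before making any query.

Let $a$ and $b$ be the acceptance probabilities under $\cN$ and $\cM$, respectively.
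The \emph{bias} of the strategy is $a-b$. We write $\beta_n$ and
$\beta_n^\parallel$ for the largest adaptive and parallel biases. We use the same
notation when the $j$th query is to $\cN_j$ under the first hypothesis and to
$\cM_j$ under the second. In this generality,
\begin{equation}
\beta_n^\parallel=\frac12\Bigl\|\bigotimes_{j=1}^n\cN_j
-\bigotimes_{j=1}^n\cM_j\Bigr\|_\diamond\le\beta_n .
\end{equation}

If the channels are classical, the state of the memory conditioned on all inputs and
outputs does not depend on the hypothesis. Every strategy is then equivalent to a
randomized classical one, and a parallel strategy is a mixture of strategies with
predetermined input letters.

\section{Tight Bounds on the Bias}

\begin{theorem}[Optimal Bias]\label{thm:bias}
Let $(\cN_j,\cM_j)$, $1\le j\le n$, be pairs of quantum channels with
$\cN_j\ne\cM_j$ for some $j$. Let $\delta_j$ be the function $\delta$ of the $j$th
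pair, and let $s_*>0$ be the unique solution of $\sum_j\delta_j(s_*)=1/2$. Then
\begin{equation}\label{eq:bias}
\frac{1}{9(1+s_*)}\le\beta_n^\parallel\le\beta_n\le\frac{1+\sqrt e}{1+s_*}.
\end{equation}
If all the pairs are the same, then $9$ can be replaced by $4$. Consequently,
$\beta_n\le24\,\beta_n^\parallel$ in general, and
\begin{equation}
\beta_n\le11\,\beta_n^\parallel
\end{equation}
for $n$ queries to one unknown channel.
\end{theorem}

We state the converse separately, because we will use it for other values of $s$.

\begin{lemma}\label{lem:schwarz}
For every $s>0$, we have $\beta_n\le s^{-1}\exp\bigl(\sum_j\delta_j(s)\bigr)$.
\end{lemma}

\begin{proof}
We may assume that $s>1$. Fix a strategy, and let $\rho(w)$ be the operator that it
produces before the measurement when the $j$th query is replaced by the map
$\cL_j(w)$. The function $f(w)\coloneqq\Tr[(2\Lambda-I)\rho(w)]$ is a polynomial
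with $f(1)=2a-1$ and $f(-1)=2b-1$. For $|w|\le s$,
\begin{equation}\label{eq:fbound}
|f(w)|\le\prod_j\|\cL_j(w)\|_\diamond\le\exp\Bigl(\sum_j\delta_j(s)\Bigr),
\end{equation}
because $\|2\Lambda-I\|_\infty\le1$ and the intermediate channels contract the trace
norm. The polynomial $g(w)\coloneqq(f(w)-f(-w))/2$ obeys the same final bound and
vanishes at zero. The Schwarz lemma on the disc of radius $s$ now bounds
$g(1)=a-b$ as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Write $s=s_*$. Lemma~\ref{lem:schwarz} gives
$\beta_n\le\min\{1,\sqrt e/s\}\le(1+\sqrt e)/(1+s)$.

For the lower bound, choose $w_j$ attaining $\delta_j(s)$, and choose
$(\psi_j,\phi_j,U_j)$ attaining~\eqref{eq:diamond} for $\cL_j(w_j)$. Define
\begin{equation}
x_j\coloneqq\Tr[U_j(\mathrm{id}\otimes\cN_j)(|\psi_j\rangle\!\langle\phi_j|)],
\qquad
y_j\coloneqq\Tr[U_j(\mathrm{id}\otimes\cM_j)(|\psi_j\rangle\!\langle\phi_j|)].
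\end{equation}
These numbers lie in the closed unit disc, and
\begin{equation}\label{eq:witness}
1+\delta_j(s)=\left|\frac{x_j+y_j}{2}+w_j\frac{x_j-y_j}{2}\right|
\le\max\{|x_j|,|y_j|\}+\frac s2|x_j-y_j| .
\end{equation}

\underline{The strategy:}
Start with a control qubit in the state $|+\rangle$. In step $j$, prepare fresh
systems $RA$ in the state $\psi_j$ if the control is $0$ and $\phi_j$ if it is $1$.
Query the channel, apply $U_j$ if the control is $0$, and discard $RB$. This leaves
the diagonal of the control unchanged and multiplies the coefficient of
$|0\rangle\!\langle1|$ by $x_j$ or $y_j$, according to the hypothesis. Operations
belonging to different steps commute, so all the queries can be made in parallel.

We can modify a step in three ways. A phase on $U_j$ multiplies $x_j$ and $y_j$ by
that phase. Exchanging the two values of the control conjugates both numbers.
Finally, we can perform the step with probability $\lambda$, independently of the
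other steps, and otherwise waste the query. This replaces each multiplier $z$ by
$1-\lambda+\lambda z$. If the resulting multipliers are $x_j'$ and $y_j'$, then the
best measurement of the control has bias
\begin{equation}\label{eq:qubitbias}
\frac12\Bigl|\prod_jx_j'-\prod_jy_j'\Bigr| .
\end{equation}

\underline{Choice of parameters:}
After exchanging the hypotheses if necessary, the indices with $|x_j|\ge|y_j|$
contribute at least $1/4$ to $\sum_j\delta_j(s)$. We waste all other queries, and
from now on sums and products run over the retained indices. Choose phases so that
$x_j=1-\eta_j\in[0,1]$. Then $d_j\coloneqq x_j-y_j$ has non-negative real part, and
by conjugating we can make its imaginary part non-negative as well. With
$D\coloneqq\sum_j|d_j|$, this gives $|\sum_jd_j|\ge D/\sqrt2$.
Inequality~\eqref{eq:witness} reads $\delta_j(s)+\eta_j\le s|d_j|/2$, so that
\begin{equation}\label{eq:D}
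D\ge\frac1{2s},\qquad\sum_j\eta_j\le\frac{sD}{2}.
\end{equation}
Perform each retained step with probability $\lambda$. Then $x_j'=1-\lambda\eta_j$
and $y_j'=x_j'-\lambda d_j$, and
\begin{equation}
\prod_jx_j'-\prod_jy_j'=\lambda\sum_jd_jc_j,
\qquad c_j\coloneqq\prod_{k<j}y_k'\prod_{k>j}x_k' .
\end{equation}
For numbers in the unit disc, $|1-\prod_kz_k|\le\sum_k|1-z_k|$. Therefore
$|1-c_j|\le\lambda\sum_k\eta_k+\lambda\sum_{k<j}|d_k|$. Using~\eqref{eq:D}, we obtain
\begin{equation}\label{eq:quadratic}
\Bigl|\prod_jx_j'-\prod_jy_j'\Bigr|
\ge\lambda\Bigl|\sum_jd_j\Bigr|-\frac{1+s}{2}(\lambda D)^2 .
\end{equation}
By~\eqref{eq:D}, some $\lambda\in[0,1]$ satisfies $\lambda D=1/(2(1+s))$. The
right-hand side of~\eqref{eq:quadratic} is then at least
$(\frac1{2\sqrt2}-\frac18)/(1+s)\ge2/(9(1+s))$. Together with~\eqref{eq:qubitbias},
this proves~\eqref{eq:bias}.

If all the pairs are the same, make the same choices for every $j$. All indices are
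then retained, $D\ge1/s$, and $|\sum_jd_j|=D$. Taking $\lambda D=1/(1+s)$ gives a
bias of at least $1/(4(1+s))$.
\end{proof}

\begin{remark}[Product Channels]
By Lemma~\ref{lem:axis}, the solution of $\sum_jh_j(s)=1/2$ lies in $[s_*,3s_*]$.
The diamond distance between two product channels is thus determined, up to a
universal factor, by a one-dimensional search over single-copy semi-definite
programs.
\end{remark}

\begin{remark}[Indefinite Causal Order]
The upper bound also holds for the general testers of Ref.~\cite{BMQ21}. These are
pairs $T_\pm\ge0$ with $\Tr[(T_++T_-)\bigotimes_j\Gamma_j]=1$ for all Choi operators
$\Gamma_j$ of channels. For a map of diamond norm one with Choi operator $\Gamma$,
there are Choi operators $\Gamma^0,\Gamma^1$ of channels such that
$\left(\begin{smallmatrix}\Gamma^0&\Gamma\\
\Gamma^\dagger&\Gamma^1\end{smallmatrix}\right)\ge0$~\cite[Theorem~8.3]{Pau02}.
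This positivity is preserved under blockwise tensor products. For the products, it
gives $|\Tr[T_\pm\Gamma]|\le\frac12\Tr[T_\pm(\Gamma^0+\Gamma^1)]$, and hence
$|\Tr[(T_+-T_-)\Gamma]|\le1$. After rescaling, this is~\eqref{eq:fbound}.
\end{remark}

\section{Problem Statement for Query Complexity}

Let $\cN$ and $\cM$ have priors $p\in(0,1/2]$ and $q=1-p$, and let
$\varepsilon\in(0,p)$. Define
\begin{equation}\label{eq:params}
K\coloneqq\frac qp,\qquad\kappa\coloneqq K-1,\qquad
\gamma\coloneqq1-\frac\varepsilon p,\qquad
r\coloneqq\frac\kappa\gamma=\frac{q-p}{p-\varepsilon}.
\end{equation}
The error probability of a strategy is $p(1-a)+qb=p-p(a-Kb)$. We call $a-Kb$ its
\emph{advantage}. The error is at most $\varepsilon$ if and only if the advantage is
at least $\gamma$. The range $\varepsilon\in[p/64,p)$ corresponds to
$\gamma\in(0,63/64]$, and $p\in[1/3,1/2]$ corresponds to $\kappa\in[0,1]$.

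\begin{definition}[Query Complexities]
As in Ref.~\cite{NW25}, $n^*\equiv n^*(p,\cN,q,\cM,\varepsilon)$ is the least
$n\ge1$ for which the optimal adaptive error probability is at most $\varepsilon$.
We write $\npar$ for the same quantity restricted to parallel strategies. For
classical--quantum channels, we write $\nfix$ for the same quantity restricted to
strategies that use one fixed letter $x$ in all queries and measure the outputs
jointly.
\end{definition}

Clearly $n^*\le\npar\le\nfix$. Our aim is to compare these quantities for
$\varepsilon\in[p/64,p)$.

\section{Query Complexity above the Error Threshold}

\subsection{Equal and Nearly Equal Priors}

\begin{theorem}[Query Complexity: Arbitrary Channels]\label{thm:formula}
Let $\cN\ne\cM$ be quantum channels, $p\in[1/3,1/2]$, and $\varepsilon\in[p/64,p)$.
With $J_\gamma$ as in~\eqref{eq:J} and $\gamma,r$ as in~\eqref{eq:params},
\begin{equation}
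c\left\lceil\frac1{J_\gamma(\cN,\cM)}\right\rceil\le n^*\le\npar
\le C(1+r)^2\left\lceil\frac1{J_\gamma(\cN,\cM)}\right\rceil .
\end{equation}
In particular, for equal priors both $n^*$ and $\npar$ are
$\Theta(\lceil1/J_\gamma(\cN,\cM)\rceil)$, uniformly in $\gamma\in(0,63/64]$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:formula}.
\end{proof}

\begin{corollary}[Query Complexity: Classical--Quantum Channels]\label{cor:cq}
If the channels in Theorem~\ref{thm:formula} are classical--quantum, then
$\nfix\le C(1+r)^2\,n^*$.
\end{corollary}

\begin{proof}
By~\eqref{eq:cq}, $J_\gamma(\cN,\cM)=J_\gamma(\rho_x,\sigma_x)$ for some letter $x$,
where states are regarded as channels with a trivial input. Apply the upper bound of
Theorem~\ref{thm:formula} to these states and the lower bound to the channels.
\end{proof}

For equal priors, therefore, the constant-factor optimality of a fixed input found
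in Ref.~\cite{NW25} needs no threshold.

\begin{remark}[Two Special Cases]
For distributions $P$ and $Q$, let $V=(P-Q)/(P+Q)$ be distributed according to
$(P+Q)/2$. Then $J_\gamma=\E\sqrt{1+V^2/\gamma^2}-1$, which is of order
$\E\min\{V^2/\gamma^2,|V|/\gamma\}$. This is the case settled in
Ref.~\cite{AKVZ26}. For the qubit unitaries $\operatorname{diag}(1,e^{\pm i\theta})$
with $0<\theta\le\pi/4$, the map $\cL(i/\gamma)$ multiplies the two off-diagonal
entries by $\cos\theta\pm\gamma^{-1}\sin\theta$. Also,
$J_\gamma\le\|\cN-\cM\|_\diamond/(2\gamma)=\gamma^{-1}\sin\theta$. Hence
$J_\gamma=\Theta(\theta/\gamma)$, and we recover the Heisenberg scaling
$n^*=\Theta(\lceil\gamma/\theta\rceil)$ for equal priors.
\end{remark}

\subsection{Unequal Priors}

When $r$ is large, a strategy needs to overturn the prior only on a rare event. One
input can occasionally bring the likelihood ratio just up to $K$, and a second input
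can then push it across. The next theorem shows that, up to a constant, this is the
worst that can happen to a fixed input.

\begin{theorem}[Exact Order of the Fixed-Input Overhead]\label{thm:cuberoot}
Let $p\in[1/3,1/2)$ and $\varepsilon\in(0,p)$ be such that $r\ge2$. Then
\begin{equation}
\sup_{\cN\ne\cM\ \mathrm{classical}}\ \frac{\nfix}{n^*}
=\Theta\!\left(\Bigl(\frac{r}{\ln r}\Bigr)^{1/3}\right).
\end{equation}
The lower bound holds already for channels with binary inputs and outputs.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cuberoot}.
\end{proof}

The example behind Theorem~\ref{thm:cuberoot} uses two different inputs but no
feedback. It is known that feedback can strictly help for classical channels at
finite $n$~\cite{HHLW10}, and a related effect occurs in the composition of private
mechanisms~\cite{DDR20}. We show next that the resulting saving in queries is
unbounded.

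\begin{theorem}[Unbounded Benefit of Adaptivity]\label{thm:adaptive}
Let $p\in[1/3,1/2)$ and $\varepsilon\in(0,p)$ be such that $r\ge2$. There are
classical channels for which $n^*\le2$ and $\npar\ge c\sqrt{\ln r}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:adaptive}.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\mathcal P$ be a set of pairs $(p,\varepsilon)$ with $p\in[1/3,1/2]$ and
$\varepsilon\in[p/64,p)$. The following are equivalent:
\begin{enumerate}
\item $(q-p)/(p-\varepsilon)$ is bounded on $\mathcal P$.
\item $\npar/n^*$ is bounded over $\mathcal P$ and all pairs of distinct quantum
channels.
\item $\npar/n^*$ is bounded over $\mathcal P$ and all pairs of distinct classical
channels.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement implies the second by Theorem~\ref{thm:formula}, and the second
contains the third. The third implies the first by Theorem~\ref{thm:adaptive}.
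\end{proof}

\section{Conclusion}

We studied channel discrimination between the error threshold of Ref.~\cite{NW25}
and blind guessing. For equal priors, the diamond norm of one complex mixture gives
the query complexity of any two quantum channels, and adaptivity improves the bias by
at most a constant factor. For unequal priors, neither fixed inputs nor parallel
strategies stay within a constant of optimal, and we found the exact order of the
fixed-input overhead for classical channels.

Some questions remain open. Our results place the worst-case ratio $\npar/n^*$ for
classical channels between orders $\sqrt{\ln r}$ and $(r/\ln r)^{1/3}$, and for
quantum channels our upper bound is of order $r^2$. We do not know whether the
exponent $1/3$ in Theorem~\ref{thm:cuberoot} persists for classical--quantum
channels. We have not treated priors $p<1/3$, nor tried to optimize the constant $11$.

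\appendix

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

We need the standard fact that repetition increases a small bias like a square root.
For completeness, we derive it from Theorem~\ref{thm:bias}.

\begin{lemma}\label{lem:amplify}
Suppose that a strategy has bias $\beta>0$, and let $0<\gamma'\le127/128$. Then
$k=\lceil(36\gamma'/\beta)^2\rceil$ independent runs, followed by classical
processing, achieve a bias of at least $\gamma'$.
\end{lemma}

\begin{proof}
If $\gamma'>1/9$, then $k\beta^2\ge16$. Compare the fraction of accepting runs with
$(a+b)/2$. By Hoeffding's inequality, the resulting bias is at least
$1-2e^{-8}>127/128$.

If $\gamma'\le1/9$, apply Theorem~\ref{thm:bias} to $k$ copies of the output bit of
the strategy, regarded as a channel with trivial input. By~\eqref{eq:bernoulli},
$1+s_*^2\beta^2\le(1+1/(2k))^2$. Hence
$s_*\le\sqrt{5/(4k)}/\beta\le1/(32\gamma')$. The total variation distance between
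the two laws of the $k$ bits is therefore at least $1/(4(1+s_*))\ge\gamma'$.
\end{proof}

Define $\nu(s)\coloneqq\lceil1/(2\delta(s))\rceil$, which is the least $n$ with
$n\delta(s)\ge1/2$.

\begin{lemma}\label{lem:doubling}
For all $s>0$, we have $\nu(s)\le C\,\nu(6s)$.
\end{lemma}

\begin{proof}
Let $u\coloneqq\min\{1,s/2\}$ and $s'\coloneqq s/u\ge2$. The maps $\cL(u)$ and
$\cL(-u)$ are channels, and their complex mixture with parameter $w$ is $\cL(uw)$.
Their function $\delta$ is thus $z\mapsto\delta(uz)$. By Theorem~\ref{thm:bias},
$n=\nu(6s)$ queries distinguish them with bias at least
$1/(4(1+6s'))\ge1/(26s')$. By Lemma~\ref{lem:amplify}, a universal number $k$ of runs
raises this to $1.8/s'\le0.9$. Lemma~\ref{lem:schwarz}, applied to the same pair at
radius $s'$, gives $e^{kn\delta(s)}\ge1.8>\sqrt e$. Hence $\nu(s)\le kn$.
\end{proof}

\underline{Lower bound:}
The bias is at least the advantage, so $\beta_{n^*}\ge\gamma$.
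Lemma~\ref{lem:schwarz} with $s=2/\gamma$ gives $n^*\delta(2/\gamma)\ge\ln2>1/2$.
Lemmas~\ref{lem:doubling} and~\ref{lem:axis} then give
\begin{equation}
n^*\ge\nu\!\left(\frac2\gamma\right)\ge c\,\nu\!\left(\frac1{3\gamma}\right)
\ge c\left\lceil\frac1{2J_\gamma}\right\rceil
\ge\frac c2\left\lceil\frac1{J_\gamma}\right\rceil .
\end{equation}

\underline{Upper bound:}
For $n=\lceil1/J_\gamma\rceil$ we have $n\delta(1/\gamma)\ge1$, and so
$s_*\le1/\gamma$. Theorem~\ref{thm:bias} provides a parallel strategy with bias at
least $\gamma/8$. Set $\gamma'\coloneqq(\gamma+\kappa)/(1+\kappa)$, which is at most
both $127/128$ and $(1+r)\gamma$. By Lemma~\ref{lem:amplify}, $C(1+r)^2$ parallel
runs give $a-b\ge\gamma'$. Then $b\le1-\gamma'$, and
\begin{equation}
a-Kb\ge\gamma'-\kappa(1-\gamma')=\gamma .
\end{equation}
This completes the proof.

\section{Proof of Theorem~\ref{thm:cuberoot}}\label{app:cuberoot}

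Let $P_x$ and $Q_x$ be the output distributions of $\cN$ and $\cM$ on input $x$. In
this appendix and the next, $\E$ and $\Pr$ refer to the hypothesis $\cM$. Suppose
that $P_x\ll Q_x$ for all $x$. Let $L_i$ be the likelihood ratio of the $i$th output,
and put $M_i\coloneqq L_1\cdots L_i$ and $M_0\coloneqq1$. For any rule for choosing
the inputs, $(M_i)_i$ is a martingale. The best advantage after $n$ queries is
$\E(M_n-K)_+$, and the best bias is $\E(M_n-1)_+$. Recall that $0<\kappa\le1$ and
$\gamma=\kappa/r$.

\subsection{Lower Bound}

Let $N\coloneqq\lfloor(r/(256\ln r))^{1/3}\rfloor$. We may assume that $N\ge1$,
since $\nfix/n^*\ge1$ always holds. Put
\begin{equation}
\mu\coloneqq\frac1{2N\sqrt r},\qquad\xi\coloneqq\frac1{4\sqrt{N\ln r}},
\end{equation}
and define channels with inputs $\{1,2\}$ and outputs $\{0,1\}$ by
\begin{equation}
P_1(1)=K\mu,\quad Q_1(1)=\mu,\qquad
P_2(1)=\frac{1+\kappa\xi}{2},\quad Q_2(1)=\frac12 .
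\end{equation}
Query each input once, and accept if both outputs are $1$. The advantage is
\begin{equation}
\frac{K\kappa\mu\xi}{2}\ge\frac{\kappa}{16N^{3/2}\sqrt{r\ln r}}\ge\gamma,
\end{equation}
so that $n^*\le2$.

Now use input $1$ in all of $N$ queries, and let $S$ count the outputs equal to $1$.
Then $M_N\le K^S$ and $(K^S-K)_+\le\kappa\binom S2 2^{S-1}$. The advantage is at most
\begin{equation}
2\kappa\binom N2\mu^2(1+\mu)^{N-2}\le\kappa(N\mu)^2e^{N\mu}<\gamma .
\end{equation}
With input $2$ instead, $M_N\le e^{\kappa Z}$, where $Z$ is a sum of $N$ independent
uniform signs multiplied by $\xi$. Put $\theta\coloneqq8\ln r\ge2$. Since
$K\ge e^{\kappa/2}$,
\begin{equation}
(M_N-K)_+\le\kappa\,(Z-\tfrac12)_+\,e^Z\le\kappa\sqrt e\,e^{\theta(Z-1/2)} .
\end{equation}
As $\E e^{\theta Z}\le e^{\theta^2N\xi^2/2}=r^2$, the advantage is at most
$\kappa\sqrt e/r^2<\gamma$. Thus $\nfix\ge N+1$, which proves the lower bound.

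\subsection{Upper Bound}

Since $\gamma\le1/2$, Corollary~\ref{cor:cq} covers any bounded range of $r$. We may
therefore assume that $r$ exceeds a large universal constant. Set
\begin{equation}
k\coloneqq\lfloor\log_2r\rfloor,\qquad t\coloneqq c_0(k/r)^{1/3},
\end{equation}
where $c_0\in(0,1]$ is chosen at the end. The constants $C$ below do not depend on
$c_0$, and $o(\cdot)$ refers to $r\to\infty$, uniformly in all other parameters. We
prove the following claim.

\begin{quote}
\emph{If every fixed input has advantage less than $\gamma$ with $N$ queries, and
$1\le n\le tN$, then every adaptive strategy has advantage at most $\gamma/2$ with
$n$ queries.}
\end{quote}

Taking $N=\nfix-1$ gives $\nfix\le1+n^*/t$, which is the desired bound.

In proving the claim, we may assume that all $P_x(y)$ and $Q_x(y)$ are positive.
Indeed, the hypothesis is preserved when a little uniform noise is added to both
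channels, and the conclusion passes to the limit. Note also that
$N\ge1/t\ge(r/k)^{1/3}\ge k$.

Write $P_x(y)/Q_x(y)=1+\kappa X$, let $\E_x$ denote expectation under $Q_x$, and
write $L_i=1+\kappa X_i$. Then $\E_xX=0$. The function $h$ of the pair $(P_x,Q_x)$ is
\begin{equation}
h_x(s)=\frac12\E_x\Bigl[\sqrt{A^2+Y^2}-A\Bigr],
\qquad A\coloneqq2+\kappa X,\quad Y\coloneqq s\kappa X .
\end{equation}
For $s\ge1$ we have $1\le A\le2+|Y|$. The bracket then lies between
$Y^2/(4+3|Y|)$ and $\min\{Y^2,|Y|\}$, so that
\begin{equation}\label{eq:hx}
\frac1{14}\E_x\min\{Y^2,|Y|\}\le h_x(s)\le\frac12\E_x\min\{Y^2,|Y|\}.
\end{equation}

\medskip
\underline{Step 1: A moment bound for each input.}
Fix $x$ with $P_x\ne Q_x$, and let $m\coloneqq\lfloor N/k\rfloor$. Let $\beta$ be the
best bias with $m$ samples, attained by a test with indicator $\chi$ and acceptance
probability $b_0$ under $\cM$. Accepting with probability $(1+\chi-b_0)/2$ changes
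the two acceptance probabilities to $(1+\beta)/2$ and $1/2$. Run this test on $k$
disjoint blocks, and accept if all runs accept. The advantage is
\begin{equation}
2^{-k}\bigl((1+\beta)^k-K\bigr)\ge2^{-k}(k\beta-\kappa).
\end{equation}
Since $2^{-k}\ge1/r$, the hypothesis forces $\beta<2\kappa/k$. By
Theorem~\ref{thm:bias}, $s_*>k/(8\kappa)-1\ge k/(16\kappa)$, and hence
$m\,h_x(k/(16\kappa))\le1/2$. Using~\eqref{eq:hx} and $m\ge N/(2k)$, we find that
\begin{equation}\label{eq:moment}
\E_x\min\{kX^2,|X|\}\le\frac CN .
\end{equation}
This is trivially true if $P_x=Q_x$. It follows that, for all $x$ and all
$\theta\ge k$,
\begin{equation}\label{eq:moment2}
\E_x\min\{\theta^2X^2,\theta|X|\}\le\frac{C\theta^2}{kN}.
\end{equation}

\medskip
\underline{Step 2: The adaptive bias is small.}
Take $\theta=\sqrt{k/(Ct)}$, with $C$ as in~\eqref{eq:moment2}. For large $r$ we have
$\theta\ge k$. With $s=\theta/(3\kappa)$, Lemma~\ref{lem:axis} and
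Eqs.~\eqref{eq:cq}, \eqref{eq:hx}, and~\eqref{eq:moment2} give
$n\delta(s)\le n\max_xh_x(3s)\le1/2$. By Lemma~\ref{lem:schwarz},
\begin{equation}\label{eq:smallbias}
\beta_n\le C\kappa\sqrt{t/k}\le\kappa .
\end{equation}
Fix an adaptive strategy, and let $\mathcal F_i$ denote its history after $i$
queries. Its continuation from any history is again a strategy, with at most $n$
queries. Since $(M_n-K)_+\le(M_i-K)_++M_i(M_n/M_i-1)_+$, we obtain
\begin{equation}\label{eq:continue}
\E\bigl[(M_n-K)_+\,\big|\,\mathcal F_i\bigr]\le(M_i-K)_++\beta_nM_i .
\end{equation}

\medskip
\underline{Step 3: Tail bounds for each input.}
We show that, for all $x$,
\begin{equation}\label{eq:tails}
Q_x(X>u)\le P_x(X>u)\le\frac{Cr^{-1/j}}{N}
\quad\text{for }(j,u)\in\{(2,0.6),\,(3,0.35),\,(105,0.01)\}.
\end{equation}
In each case $ju\ge1.05$. Abbreviate the two probabilities by $Q$ and $P$, so that
$P-Q\ge\kappa uQ$. For $k\ge100$, inequality~\eqref{eq:moment} gives
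$P\le101\,\E_x[X\mathbf 1_{X>u}]\le C/N$. We can thus choose an integer $m$ with
$cN\le m\le N/105$ and $mP\le0.01$.

Use $j$ disjoint blocks of $m$ samples, and accept if every block contains a sample
with $X>u$. Then $a=\varphi(P)^j$ and $b=\varphi(Q)^j$, where
$\varphi(z)\coloneqq1-(1-z)^m$. On $[0,P]$ we have $0.99m\le\varphi'\le m$. Hence
$\varphi(P)\ge(1+0.99\kappa u)\varphi(Q)$, which gives $a\ge(1+1.03\kappa)b$.
Consequently,
\begin{equation}
\frac\kappa r>a-Kb\ge0.01\,\kappa a\ge0.01\,\kappa\,(0.99\,mP)^j,
\end{equation}
and~\eqref{eq:tails} follows.

We also need the bound
\begin{equation}\label{eq:overshoot}
g\coloneqq\E_x(X-1)_+\le\frac{C}{rN}.
\end{equation}
Now let $P$ and $Q$ be the probabilities of $\{X>1\}$. Then $P-Q=\kappa(g+Q)$, and
$NQ\le NP\le Cr^{-1/2}\le1/2$ by~\eqref{eq:tails}. Accept if any of $N$ samples has
$X>1$. This test satisfies $a-b\ge N(1-NP)(P-Q)$ and $b\le NQ$. Therefore
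\begin{equation}
\frac1r>\frac{a-Kb}{\kappa}\ge Ng(1-NP)-N^2PQ\ge\frac{Ng}{2}-\frac Cr,
\end{equation}
which proves~\eqref{eq:overshoot}.

\medskip
\underline{Step 4: Histories with a large output.}
Call the $i$th output \emph{large} if $X_i>0.6$. We have
\begin{equation}
(M_i-K)_+\le\kappa(X_i-1)_++L_i(M_{i-1}-1)_+ .
\end{equation}
By~\eqref{eq:tails},
$\E[L_i\mathbf 1_{X_i>0.6}\,|\,\mathcal F_{i-1}]\le Cr^{-1/2}/N$. Moreover,
$\E(M_{i-1}-1)_+\le\beta_n$ and $\E M_{i-1}=1$. Combining these facts
with~\eqref{eq:continue} and~\eqref{eq:overshoot}, and then
using~\eqref{eq:smallbias}, gives
\begin{equation}\label{eq:large}
\sum_{i=1}^n\E\bigl[(M_n-K)_+\mathbf 1_{X_i>0.6}\bigr]
\le Ct\left(\frac\kappa r+\frac{\beta_n}{\sqrt r}\right)
\le C\gamma\left(t+\sqrt{\frac{t^3r}{k}}\right)
=C\gamma\bigl(t+c_0^{3/2}\bigr).
\end{equation}

\medskip
\underline{Step 5: Histories without a large output.}
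Let $T$ be the first time at which $M_T>K$. Let $\mathcal B$ be the event that
$T\le n$ and none of the first $T$ outputs is large. Every history with $M_n>K$ and
no large output belongs to $\mathcal B$. On $\mathcal B$ we have
$M_T\le K(1+0.6\kappa)$. Applying~\eqref{eq:continue} on each event
$\mathcal B\cap\{T=i\}$, with $\beta_n\le\kappa$, gives
\begin{equation}\label{eq:nolarge}
\E\bigl[(M_n-K)_+\mathbf 1_{\mathcal B}\bigr]\le5\kappa\Pr(\mathcal B).
\end{equation}

We claim that $\Pr(\mathcal B)=o(1/r)$. The bounds~\eqref{eq:tails} hold
conditionally on any history. By a union bound, three outputs have $X_i>0.01$ with
probability at most $Ct^3r^{-3/105}=o(1/r)$. Similarly, one output has $X_i>0.35$
and a different one has $X_{i'}>0.01$ with probability at most
$Ct^2r^{-1/3-1/105}=o(1/r)$.

Suppose that $\mathcal B$ occurs and neither of these two events does. The factors
$L_i$ with $i\le T$ and $X_i>0.01$ then have product at most
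\begin{equation}
\max\{1+0.6\kappa,\ (1+0.35\kappa)^2\}\le1+0.83\kappa .
\end{equation}
The other factors must have product greater than
$(1+\kappa)/(1+0.83\kappa)\ge e^{0.08\kappa}$. With
$W_i\coloneqq X_i\mathbf 1_{X_i\le0.01}$, this implies that $\sum_{i\le T}W_i>0.08$.

Take $\theta\coloneqq25\ln r\ge k$. We have $\E[W_i\,|\,\mathcal F_{i-1}]\le0$ and
$e^{\theta W_i}\le r^{1/4}$. Also, $e^z-1-z\le e^{z_+}\min\{z^2,|z|\}$ for all real
$z$. By~\eqref{eq:moment2},
\begin{equation}
\E\bigl[e^{\theta W_i}\,\big|\,\mathcal F_{i-1}\bigr]
\le\exp\!\left(\frac{Cr^{1/4}\theta^2}{kN}\right).
\end{equation}
The maximal inequality for non-negative supermartingales now gives
\begin{equation}
\Pr\Bigl(\max_{l\le n}\sum_{i\le l}W_i>0.08\Bigr)
\le\exp\!\left(-0.08\,\theta+\frac{Ctr^{1/4}\theta^2}{k}\right)=O(r^{-2}).
\end{equation}
Thus $\Pr(\mathcal B)=o(1/r)$.

Adding~\eqref{eq:large} and~\eqref{eq:nolarge}, we conclude that
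$\E(M_n-K)_+\le\gamma\,(Cc_0^{3/2}+o(1))$. This is at most $\gamma/2$ once $c_0$ is
small enough and $r$ is large enough, which proves the claim and the theorem.

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

By decreasing $c$, we may assume that $r$ is large. Let
$k\coloneqq\lfloor0.01\log_2r\rfloor$. The inputs are $0,1,\dots,k$ and the outputs
are $\bot,1,\dots,k$. For $1\le u,v\le k$, set
\begin{align}
Q_0(u)&=10\,r^{-0.6}\,2^{-u}, & P_0(u)&=K^{\,0.6+u/(100k)}\,Q_0(u),\\
Q_v(v)&=10\,r^{-0.4}\,2^{v}, & P_v(v)&=K^{\,0.4-(v-1)/(100k)}\,Q_v(v).
\end{align}
All remaining probability is assigned to $\bot$, whose likelihood ratio is at most
one. Call any other output a \emph{hit}. Under $\cM$, a query produces a hit with
probability at most $\zeta\coloneqq10\,r^{-0.39}$, and every hit has likelihood ratio
at most $K\le2$. In particular, the channels are well defined.

\medskip
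\underline{Adaptive strategy:}
Query the input $0$. If the output is a hit $u$, query the input $u$. Accept if and
only if both queries are hits. The advantage is
\begin{equation}
k\cdot\frac{100}{r}\left(K^{1+1/(100k)}-K\right)\ge\frac{K\ln K}{r}\ge\gamma,
\end{equation}
and so $n^*\le2$.

\medskip
\underline{Parallel strategies:}
Fix any list of $N\coloneqq\lfloor\sqrt k/2\rfloor$ inputs, and let $S$ be the number
of hits. We have $M_N\le K$ if $S\le1$, and also if $S=2$ and neither hit comes from
the input $0$. Three cases remain.

First, the case of exactly two hits, both from the input $0$, contributes at most
$100N^2r^{-1.2}(K^2-K)=o(\gamma)$ to $\E(M_N-K)_+$.

Second, for $S\ge3$ we have $K^S-K\le8\kappa\binom S3 2^{S-3}$. By independence, this
case contributes at most
\begin{equation}
8\kappa\binom N3\zeta^3(1+\zeta)^N=O(\kappa N^3r^{-1.17})=o(\gamma).
\end{equation}

Third, suppose that there are exactly two hits, one with value $u$ from the input $0$
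and one from an input $v\ge1$. Then $M_N\le K^{1+z}$, where $z=(u-v+1)/(100k)$. Only
$u\ge v$ contributes, and in that case $0<z\le1$ and $K^{1+z}-K\le2\kappa z$. Each
such pair of queries therefore contributes at most
\begin{equation}
\sum_{u\ge v}\frac{100}{r}\,2^{v-u}\cdot\frac{2\kappa(u-v+1)}{100k}
\le\frac{8\gamma}{k}.
\end{equation}
There are at most $N^2/4\le k/16$ such pairs.

The total advantage is at most $\gamma/2+o(\gamma)<\gamma$. The same bound holds for
mixtures of input lists, and hence for all parallel strategies, by
Section~\ref{sec:setup}. We conclude that $\npar\ge N+1\ge c\sqrt{\ln r}$.

\end{document}
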